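\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\mini}{minimize}

\title{Quadratic convergence of a safeguarded stabilized Gauss--Newton method for nonlinear semidefinite programming problems under a local error bound}
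\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear semidefinite programming problems whose data have locally Lipschitz second derivatives. Our only further assumption is a local error bound: near a given Karush--Kuhn--Tucker (KKT) point, the KKT residual bounds the distance to the set of KKT points. No constraint qualification, second-order condition or strict complementarity is imposed, and both the primal and the dual solutions may be nonisolated. We give a method that converges locally and Q-quadratically in this setting. Its regular step solves one unconstrained convex problem. It also takes safeguard steps that halve the residual, and their total number is bounded independently of the target accuracy. For a matrix constraint of order $d$, residual $\varepsilon$ is reached within $(d+1)\log_2\log_2(1/\varepsilon)$ regular steps. These bounds and the radius of convergence do not involve the eigenvalue gaps at the solution. A safeguard step can always be found by a finite search, which may have exponential size. No such step is taken close to an isolated or strictly complementary KKT point, and the search is avoidable for convex problems and near locally unique primal solutions. In general, we show that computing a safeguard step is NP-hard.
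\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{NSDP}
\mini_{x\in\R^n}\ f(x)\qquad \text{subject to}\quad g(x)=0,\quad X(x)\succeq O.
\end{equation}
Here $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and $X\colon\R^n\to\Sy^d$ are of class $C^2$, and $\Sy^d$ is the space of real symmetric matrices of order $d\ge1$. The relation $N\succeq O$ says that $N$ lies in the positive semidefinite cone $\Sy^d_+$.

Stabilized sequential quadratic programming was introduced to retain fast convergence on degenerate nonlinear programming (NLP) problems \cite{Wr98,Ha99,FeSo10,IzSo12}. Its counterpart for \eqref{NSDP} is the stabilized sequential quadratic semidefinite programming (SQSDP) method \cite{YaOk22}. Yamakawa \cite{Ya22} proved that a local version of it converges quadratically under the strict Robinson constraint qualification (SRCQ) and the second-order sufficient condition (SOSC). These hypotheses make the Karush--Kuhn--Tucker (KKT) point isolated, and the degenerate case was left open. Hang and Sarabi \cite{HaSa26} recently treated piecewise linear-quadratic composite problems, and they point out that the available results for the stabilized SQSDP method still need a unique multiplier.

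In \cite{Ya22}, the SRCQ and the SOSC serve two purposes. They give a local error bound for the KKT residual, and they make the nonconvex subproblems solvable with short steps. The error bound cannot be dispensed with, since it follows from the estimates that one wants to prove (Remark~\ref{rem:necessary}). This raises the question whether the error bound by itself permits quadratic convergence with tractable subproblems.

For smooth equations the answer is yes, by the theorem of Yamashita and Fukushima \cite{YaFu01} on the Levenberg--Marquardt method. It applies to \eqref{NSDP} under strict complementarity. Without that condition, the results we know of need more. Fischer's framework \cite{Fi02} assumes that the subproblems are solvable with short steps. The LP-Newton method \cite{FaFiHe14} has additional hypotheses, which for NLP follow from error bounds for the individual smooth pieces of the KKT system \cite{FiHeIzSo16}. For NSDP, the methods of \cite{FeDiLi25,BaDiFeLi26} dispense with strict complementarity, but they rely on second-order conditions and constraint qualifications that make a Newton matrix injective. One could also apply the argument of \cite{YaFu01} to a model that keeps the projection onto $\Sy^d_+$ unlinearized. This, however, requires the global solution of a nonconvex problem at every iteration. Unlike in NLP, that problem does not come with a decomposition into finitely many polyhedral pieces.

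Our aim is to show that the error bound suffices, and that the nonconvex part of the work can be confined to a bounded number of steps of low accuracy. Suppose that the error bound holds near a KKT point $v^*$ and that the second derivatives are locally Lipschitz. Let $\kappa$ bound the constants in these two conditions, and let $\nu=d-\rank X(x^*)-\rank Z^*$ be the defect of strict complementarity at $v^*=(x^*,y^*,Z^*)$. The proposed method takes \emph{Gauss--Newton steps}, each of which solves one unconstrained convex problem, and \emph{halving steps}, which are short steps that halve the residual. We prove the following.
\begin{itemize}
\item From a ball around $v^*$ whose radius depends only on $\kappa$, the method reaches a KKT point or converges to one Q-quadratically. The entire run contains $O(d^2\log(2d\kappa))$ halving steps, and at most $(d+1)\log_2\log_2(1/\varepsilon)$ Gauss--Newton steps are needed to reach residual $\varepsilon$ (Theorem~\ref{th:main}).
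\item From a smaller ball, no halving step is taken if $v^*$ is isolated or $\nu=0$ (Corollary~\ref{cor:near}). This covers the setting of \cite{Ya22}.
\item Near $v^*$, a halving step costs at most $(90\kappa^2)^{\nu(\nu+1)/2}$ convex problems. It costs at most $d+1$ convex problems if the primal solution is locally unique, and $O(\kappa^4)$ extragradient steps if \eqref{NSDP} is convex (Proposition~\ref{pr:halving}).
\item Unless $\mathrm{P}=\mathrm{NP}$, halving steps cannot be computed in polynomial time in general, even if $\kappa$ is polynomially bounded (Theorem~\ref{th:hard}).
\end{itemize}
The method uses $\kappa$ as a parameter, and Remark~\ref{rem:kappa} explains how to proceed when $\kappa$ is unknown.

Section~\ref{sec:pre} introduces the error bound and an expansion of the projection onto $\Sy^d_+$. The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:halving} deals with the cost of the halving steps, and Section~\ref{sec:end} closes the paper.

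We use the following notation. The symbol $\nr{\cdot}$ stands for the Euclidean norm of a vector, the Frobenius norm of a matrix, the resulting Euclidean norm on a product space, and the operator norm of a derivative. The spectral norm is $\nr{\cdot}_2$, the Hadamard product is $\circ$, and $[K,N]=KN-NK$. The closed ball with center $v$ and radius $r$ is $B(v,r)$. We write $\Pi$ for the projection onto $\Sy^d_+$ and $c^+$ for the componentwise positive part of $c$. For $N\in\Sy^d$, let $s_1(N)\ge\dots\ge s_d(N)$ be the absolute values of its eigenvalues, with $s_0(N)=\infty$ and $s_{d+1}(N)=0$. For $0\le q\le d$, the distance from $N$ to the matrices of rank at most $q$ is
\[
\tau_q(N)=\Big(\sum_{i>q}s_i(N)^2\Big)^{1/2}.
\]
The maps $\Pi$, $\tau_q$ and $s_1,\dots,s_d$ are Lipschitz continuous with constant $1$.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimality conditions and the error bound}
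Let $\V=\R^n\times\R^m\times\Sy^d$, and identify $N\in\Sy^d$ with $(0,0,N)\in\V$. For $v=(x,y,Z)\in\V$, put $L(v)=f(x)-\langle y,g(x)\rangle-\langle Z,X(x)\rangle$ and
\begin{gather*}
E(v)=(\nabla_xL(v),\,g(x),\,X(x)),\qquad M(v)=X(x)-Z,\\
F(v)=E(v)-\Pi(M(v)),\qquad \sigma(v)=\nr{F(v)}.
\end{gather*}
The set of KKT points of \eqref{NSDP} is $\K=\{v\in\V;\ \sigma(v)=0\}$. The residual $\sigma$ agrees with that of \cite{Ya22} up to the choice of the norm on $\V$. At a KKT point we have $X(x)=\Pi(M(v))$ and $Z=\Pi(-M(v))$. Throughout the paper we fix $v^*=(x^*,y^*,Z^*)\in\K$ and write
\[
q^*=\rank M(v^*),\qquad \nu=d-q^*.
\]
Strict complementarity at $v^*$ means $\nu=0$.

\begin{definition}
The \emph{local error bound} holds at $v^*$ if there is $c>0$ such that $\dist(v,\K)\le c\,\sigma(v)$ for all $v$ near $v^*$.
\end{definition}

By \cite[Theorem~1]{Ya22}, the SRCQ and the SOSC imply the stronger inequality $\nr{v-v^*}\le c\,\sigma(v)$.

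\begin{remark}\label{rem:necessary}
Suppose that some method, started from any $v_0$ near $v^*$, generates points with
\[
\nr{v_{k+1}-v_k}\le c\,\sigma(v_k),\qquad \sigma(v_{k+1})\le\tfrac12\sigma(v_k),
\]
where $c$ is a fixed constant. Then $\{v_k\}$ converges to a KKT point within distance $2c\,\sigma(v_0)$ of $v_0$, so the local error bound holds. It is therefore the weakest hypothesis under which estimates of this type, such as those of \cite{Ya22}, are possible.
\end{remark}

\subsection{An expansion of the projection}
We say that $q\in\{0,\dots,d\}$ \emph{splits} $N\in\Sy^d$ if $s_q(N)>0$ and $s_{q+1}(N)\le s_q(N)/2$. The index $0$ splits every matrix. Let $q$ split $N$, put $s=s_q(N)$, and write $N=P\Lambda P^\top$ with $P$ orthogonal and $\Lambda=\diag[\lambda_1,\dots,\lambda_d]$. We divide the indices into three classes,
\[
\alpha=\{i;\ \lambda_i\ge s\},\qquad \beta=\{i;\ |\lambda_i|\le s/2\},\qquad \gamma=\{i;\ \lambda_i\le-s\},
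\]
so that $|\beta|=d-q$. Let $P_\alpha$ and $P_\beta$ consist of the corresponding columns of $P$, and let $\Lambda_\alpha$ be the corresponding block of $\Lambda$. Define $U\in\Sy^d$ by $U_{ij}=1$ on $\alpha\times\alpha$, by $U_{ij}=0$ on $\beta\times\beta$ and $\gamma\times\gamma$, and by
\[
U_{ij}=\frac{\lambda_i^+-\lambda_j^+}{\lambda_i-\lambda_j}\in[0,1]
\]
when $i$ and $j$ lie in different classes. Finally, define two affine maps of $\Delta\in\Sy^d$:
\[
\cL(\Delta)=P_\alpha\Lambda_\alpha P_\alpha^\top+P\big(U\circ(P^\top\Delta P)\big)P^\top,\qquad
\cB(\Delta)=P_\beta P_\beta^\top(N+\Delta)P_\beta P_\beta^\top .
\]
The next lemma is a variant of the known expansion of $\Pi$ \cite{SuSu02}. We prove it because the explicit dependence on $s$ matters later.

\begin{lemma}\label{lem:proj}
If $q$ splits $N$ and $\nr{\Delta}\le s/4$, then
\begin{align*}
\nr{\Pi(N+\Delta)-\cL(\Delta)-\Pi(\cB(\Delta))}&\le 12\nr{\Delta}^2/s,\\
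\big|\,\tau_q(N+\Delta)-\nr{\cB(\Delta)}\,\big|&\le 6\nr{\Delta}^2/s,\\
\big|\,\tau_{|\alpha|}(\Pi(N+\Delta))-\nr{\Pi(\cB(\Delta))}\,\big|&\le 6\nr{\Delta}^2/s.
\end{align*}
\end{lemma}

\begin{proof}
For $q=0$ the left-hand sides vanish. Let $q\ge1$, and assume without loss of generality that $P=I$. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ is the block diagonal part with respect to $(\alpha,\beta,\gamma)$. Put $K_{ij}=\Delta_{ij}/(\lambda_j-\lambda_i)$ if $i$ and $j$ lie in different classes, and $K_{ij}=0$ otherwise. Then $K$ is skew-symmetric, $Q=\exp K$ is orthogonal, and
\[
\nr{K}_2\le2\nr{\Delta}/s,\qquad [K,\Lambda]=\Delta_1,\qquad [K,\Pi(\Lambda)]=U\circ\Delta_1.
\]
The derivative of $t\mapsto e^{tK}Ye^{-tK}$ is $e^{tK}[K,Y]e^{-tK}$, and $\nr{[K,Y]}\le2\nr{K}_2\nr{Y}$. Hence Taylor's formula gives, for all $Y,D\in\Sy^d$,
\begin{equation}\label{eq:conj}
\nr{Q(Y+D)Q^\top-(Y+D)-[K,Y]}\le\nr{K}_2\big(\nr{[K,Y]}+2\nr{D}\big).
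\end{equation}
Let $N_0=\Lambda+\Delta_0$. We apply \eqref{eq:conj} first with $(Y,D)=(\Lambda,\Delta_0)$ and then with $(Y,D)=(\Pi(\Lambda),\Pi(N_0)-\Pi(\Lambda))$. In both cases $\nr{[K,Y]}$ and $\nr{D}$ are at most $\nr{\Delta}$. Therefore
\begin{align}
\nr{QN_0Q^\top-(N+\Delta)}&\le6\nr{\Delta}^2/s,\label{eq:c1}\\
\nr{\Pi(QN_0Q^\top)-\Pi(N_0)-U\circ\Delta_1}&\le6\nr{\Delta}^2/s.\label{eq:c2}
\end{align}
The eigenvalues of the three blocks of $N_0$ lie in $[3s/4,\infty)$, $[-3s/4,3s/4]$ and $(-\infty,-3s/4]$, respectively. Consequently,
\begin{gather*}
\Pi(N_0)+U\circ\Delta_1=\cL(\Delta)+\Pi(\cB(\Delta)),\\
\tau_q(N_0)=\nr{\cB(\Delta)},\qquad \tau_{|\alpha|}(\Pi(N_0))=\nr{\Pi(\cB(\Delta))}.
\end{gather*}
The three estimates now follow from \eqref{eq:c1} and \eqref{eq:c2}, because $\Pi$ and the functions $\tau_i$ are $1$-Lipschitz and the latter are orthogonally invariant.
\end{proof}

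\section{Stabilized Gauss--Newton method}\label{sec:method}
We begin with two examples that show why existing approaches have to be modified. At $v=(x,y,Z)$, the stabilized SQSDP method of \cite{Ya22} with the exact Hessian solves
\begin{equation}\label{eq:sSQSDP}
\begin{aligned}
&\mini_{(\xi,\zeta,\Sigma)\in\V}&&\langle\nabla f(x),\xi\rangle+\tfrac12\langle\nabla^2_{xx}L(v)\xi,\xi\rangle+\tfrac{\sigma(v)}2\big(\nr{\zeta}^2+\nr{\Sigma}^2\big)\\
&\text{subject to}&&g(x)+g'(x)\xi+\sigma(v)(\zeta-y)=0,\\
&&&X(x)+X'(x)\xi+\sigma(v)(\Sigma-Z)\succeq O.
\end{aligned}
\end{equation}
As is known from NLP \cite{IzSo12}, the error bound does not make this problem solvable.

\begin{example}
Let $n=d=1$, $f(x)=-x^2/2$ and $X(x)=x$. Then $F(v)=(-x-Z,\min\{x,Z\})$, and the error bound holds at $v^*=0$. At $v=(0,Z)$ with $0<Z<1$ we have $\sigma(v)=Z$. A KKT point of \eqref{eq:sSQSDP} would satisfy $-\xi=\Sigma\ge0$ and $-(1-Z)\Sigma-Z^2\ge0$, which is impossible.
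\end{example}

A second approach is to identify which eigenvalues of $M(v^*)$ vanish, in the spirit of \cite{FaFiKa98}, and to impose this as an equation. The resulting system is smooth, but it may lose the error bound.

\begin{example}\label{ex:tangent}
Let $C\in\Sy^d\setminus\{O\}$, $x=(\eta,Y)\in\R\times\Sy^d$, $X(x)=Y$, and
\[
f(x)=\tfrac12\nr{Y-\eta^2C}^2-\tfrac12\eta^4\nr{\Pi(-C)}^2.
\]
The KKT points are $(\eta,Y,Z)=(\eta,\eta^2\Pi(C),\eta^2\Pi(-C))$ with $\eta\in\R$, and all of them are globally optimal. Since $\nabla_YL(v)=M(v)-\eta^2C$, we have $\nr{Y-\eta^2\Pi(C)}\le2\sigma(v)$ and $\nr{Z-\eta^2\Pi(-C)}\le3\sigma(v)$. Thus the error bound holds. At $v^*=0$, identification leads to the system $F(v)=0$, $M(v)=O$, whose only solution is $v^*$. At $(\eta,O,O)$ its residual is $O(\eta^2)$, whereas the distance to $v^*$ is $|\eta|$.
\end{example}

We therefore treat the rank of $M$ at the limit as an unknown index $q$, which the method is allowed to increase. Fix a parameter $\kappa\ge1$ and let
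\[
\Gamma=(64\kappa)^4.
\]
For $0\le q\le d$, define
\[
\rho_q(v)=\sigma(v)+\tau_q(M(v)),\qquad t_q(v)=\min\{1,s_q(M(v))\},\qquad \theta_q(v)=\Gamma\,\frac{\rho_q(v)}{t_q(v)},
\]
with $\theta_q(v)=\infty$ if $t_q(v)=0$. The function $\rho_q$ vanishes exactly at the KKT points with $\rank M\le q$. The ratio $\theta_q$ compares it with the smallest eigenvalue that is regarded as nonzero.

\begin{definition}
An index $q$ is \emph{admissible} at $v$ if $\theta_q(v)\le1/4$.
\end{definition}

An admissible index splits $M(v)$, because $s_{q+1}(M(v))\le\rho_q(v)\le t_q(v)/2$. Whenever $q$ splits $N=M(v)$, we define the following affine maps of $\delta\in\V$:
\[
a(\delta)=E(v)+E'(v)\delta-\cL(M'(v)\delta),\qquad b(\delta)=\cB(M'(v)\delta).
\]
By Lemma~\ref{lem:proj}, $a(\delta)-\Pi(b(\delta))$ is a model of $F(v+\delta)$, and $\nr{b(\delta)}$ is a model of $\tau_q(M(v+\delta))$. Both models are exact at $\delta=0$. Our subproblem is
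\[
\mathrm{P}(v,q)\qquad\qquad \mini_{\delta\in\V}\quad \varphi(\delta)+\frac{\nr{\delta}}{36\kappa},\qquad\text{where}\quad \varphi(\delta)=\nr{(a(\delta),b(\delta))}.
\]
It is convex and coercive, so it always has a solution. If we write $\varphi(\delta)=\nr{r+J\delta}$, then any solution is the least-norm minimizer of $\varphi$ over some ball centered at $0$. Hence it has the form $-(J^*J+\lambda I)^\dagger J^*r$ with $\lambda\in[0,\infty]$, and it can be found from one singular value decomposition and a scalar search.

For an admissible $q$, we call $\delta$ an \emph{approximate solution} of $\mathrm{P}(v,q)$ if its objective value exceeds the minimum by at most $\rho_q(v)^2$. Both $\nr{a(0)}$ and $\nr{b(0)}$ are at most $\rho_q(v)\le1/4$. Comparison with $\delta=0$ therefore shows that every approximate solution satisfies
\begin{equation}\label{eq:step}
\varphi(\delta)\le2\rho_q(v),\qquad \nr{\delta}\le72\kappa\,\rho_q(v).
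\end{equation}

\begin{definition}
A \emph{halving step} from $u\in\V$ is a move to any point $u_+$ such that
\[
\nr{u_+-u}\le3\kappa\,\sigma(u),\qquad \sigma(u_+)\le\tfrac12\sigma(u).
\]
\end{definition}

Section~\ref{sec:halving} shows how to compute such steps. In the algorithm below, $p_k$ is the smallest index that has not been discarded.

\begin{algo}[Safeguarded stabilized Gauss--Newton method]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $v_0\in\V$ and $\kappa\ge1$. Let $p_0=0$ and $k=0$.
\item[Step 1.] Stop if $\sigma(v_k)=0$.
\item[Step 2.] (Halving step.) If no index $q\ge p_k$ is admissible at $v_k$, obtain $v_{k+1}$ by a halving step from $v_k$, let $p_{k+1}=p_k$, and go to Step~4.
\item[Step 3.] (Gauss--Newton step.) Let $q$ be the largest admissible index at $v_k$. Compute an approximate solution $\delta$ of $\mathrm{P}(v_k,q)$ and let $v_{k+1}=v_k+\delta$. If
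\begin{equation}\label{eq:test}
\theta_q(v_{k+1})\le\theta_q(v_k)^2,
\end{equation}
call the step \emph{successful} and let $p_{k+1}=q$. Otherwise let $p_{k+1}=q+1$.
\item[Step 4.] Increase $k$ by one and return to Step~1.
\end{description}
\end{algo}

The indices used in Step~3 never decrease. After a successful step its index is still admissible, so the next step is again a Gauss--Newton step.

\begin{remark}
Several ingredients have precedents. Gauss--Newton steps on sets where $M(v)$ has fixed inertia are used in \cite{BaDiFeLi26}. A hybrid of a proximal point method and a reduced smooth system was proposed in \cite{DaYaFu02} for monotone complementarity problems over the nonnegative orthant. An unsquared residual norm appears in \cite{Ne07}, and raising a trial rank after a failure is familiar from low-rank optimization \cite{JoBaAbSe10}.

The feature on which our analysis depends is that the stabilizing term $\nr{\delta}$ is not squared. By the triangle inequality, an approximate solution $\delta$ satisfies
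\begin{equation}\label{eq:ekeland}
\varphi(\delta)\le\varphi(\widehat\delta)+\frac{\nr{\widehat\delta-\delta}}{36\kappa}+\rho_q(v)^2\qquad\forall\,\widehat\delta\in\V,
\end{equation}
as in Ekeland's principle \cite{Ek74}. This lets us compare the step with the KKT points near the \emph{new} iterate. We will deduce that a failure of \eqref{eq:test} certifies that all these points have rank greater than $q$. No error bound for the reduced system is needed.
\end{remark}

\section{Local convergence of Algorithm~\ref{alg}}\label{sec:conv}
Let $\Omega=B(v^*,1/\kappa)$. The analysis uses two assumptions.
\begin{description}
\item[(A1)] $\dist(v,\K)\le\kappa\,\sigma(v)$ for all $v\in\Omega$.
\item[(A2)] On $\Omega$, the derivatives $E'$ and $M'$ have norm at most $\kappa$ and are Lipschitz continuous with constant $\kappa$.
\end{description}
If the local error bound holds at $v^*$ and the second derivatives of $f$, $g$ and $X$ are Lipschitz near $x^*$, then (A1) and (A2) hold for all sufficiently large $\kappa$. Under (A2), the functions $\sigma$, $\tau_q(M(\cdot))$ and $t_q$ are Lipschitz on $\Omega$ with constants $2\kappa$, $\kappa$ and $\kappa$, respectively. Under (A1), a halving step exists from every point of $\Omega$, since a nearest KKT point provides one.

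We first record the accuracy of the model.

\begin{lemma}\label{lem:model}
Suppose that {\rm(A2)} holds. Let $v,v+\delta\in\Omega$, let $q$ split $M(v)$, and let $\kappa\nr{\delta}\le t_q(v)/4$. If $\omega\ge\kappa^2\nr{\delta}^2/t_q(v)$, then
\begin{align}
\nr{F(v+\delta)-a(\delta)+\Pi(b(\delta))}&\le13\omega,\label{eq:m1}\\
\big|\,\tau_q(M(v+\delta))-\nr{b(\delta)}\,\big|&\le7\omega,\label{eq:m2}\\
\big|\,\tau_{|\alpha|}(\Pi(M(v+\delta)))-\nr{\Pi(b(\delta))}\,\big|&\le7\omega.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Each of $E(v+\delta)$ and $M(v+\delta)$ differs from its linearization at $v$ by at most $\kappa\nr{\delta}^2/2\le\omega/2$. It remains to apply Lemma~\ref{lem:proj} with $\Delta=M'(v)\delta$, using $\nr{\Delta}\le\kappa\nr{\delta}$ and $s\ge t_q(v)$.
\end{proof}

The following proposition is the core of the analysis. A Gauss--Newton step either squares $\theta_q$, or shows that every nearby KKT point has a further eigenvalue that is at least of the order of the new residual.

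\begin{proposition}\label{pr:key}
Suppose that {\rm(A2)} holds. Let $q$ be admissible at $v\in B(v^*,1/(2\kappa))$, let $\delta$ be an approximate solution of $\mathrm{P}(v,q)$, and put $w=v+\delta$.
\begin{description}
\item[{\rm(a)}] We have $\rho_q(w)\le7\rho_q(v)$ and $t_q(v)/2\le t_q(w)\le2t_q(v)$.
\item[{\rm(b)}] If $\theta_q(w)>\theta_q(v)^2$, then every $\widehat v\in\K$ with $\nr{\widehat v-w}\le6\kappa\rho_q(w)$ satisfies
\[
\tau_q(M(\widehat v))\ge\rho_q(w)/24>0.
\]
\end{description}
\end{proposition}

\begin{proof}
Write $\rho=\rho_q(v)$, $t=t_q(v)$, $\theta=\theta_q(v)$ and $\omega=\theta\rho/1200$. Admissibility gives $\rho\le t/(4\Gamma)$. Since $\Gamma=2^{24}\kappa^4$, every $\delta'$ with $\nr{\delta'}\le114\kappa\rho$ satisfies
\[
\kappa\nr{\delta'}\le\frac t4,\qquad v+\delta'\in\Omega,\qquad \frac{\kappa^2\nr{\delta'}^2}{t}\le\frac{114^2}{2^{24}}\,\theta\rho\le\omega.
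\]
Hence Lemma~\ref{lem:model} applies to every such $\delta'$ with this $\omega$. We also have $\rho^2\le\theta\rho/\Gamma\le\omega$.

By \eqref{eq:step}, we may take $\delta'=\delta$. Then \eqref{eq:m1} and \eqref{eq:m2} yield
\begin{equation}\label{eq:k1}
\rho_q(w)\le\nr{a(\delta)}+2\nr{b(\delta)}+20\omega\le3\varphi(\delta)+20\omega.
\end{equation}
By \eqref{eq:step}, the right-hand side is at most $7\rho$. Moreover, $|t_q(w)-t|\le\kappa\nr{\delta}\le t/4$. This proves (a).

For (b), put $\widehat\delta=\widehat v-v$ and $\widehat\tau=\tau_q(M(\widehat v))$. From \eqref{eq:step} and (a) we get $\nr{\widehat\delta}\le72\kappa\rho+42\kappa\rho=114\kappa\rho$. Since $F(\widehat v)=0$, estimates \eqref{eq:m1} and \eqref{eq:m2} give
\[
\varphi(\widehat\delta)\le\nr{a(\widehat\delta)}+\nr{b(\widehat\delta)}\le2\nr{b(\widehat\delta)}+13\omega\le2\widehat\tau+27\omega.
\]
Because $\widehat\delta-\delta=\widehat v-w$, inequality \eqref{eq:ekeland} implies
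\[
\varphi(\delta)\le2\widehat\tau+28\omega+\tfrac16\rho_q(w).
\]
Inserting this into \eqref{eq:k1} and solving for $\rho_q(w)$, we obtain
\[
\rho_q(w)\le12\widehat\tau+208\omega\le12\widehat\tau+\tfrac14\theta\rho.
\]
On the other hand, the hypothesis of (b) and part (a) give $\rho_q(w)>\theta^2t_q(w)/\Gamma\ge\theta\rho/2$. The last two inequalities show that $0<\rho_q(w)\le24\widehat\tau$.
\end{proof}

Next we observe that the absence of admissible indices forces the eigenvalues to be small. Let
\[
A=8\Gamma\sqrt d.
\]

\begin{lemma}\label{lem:chain}
Let $0\le p\le d$. If no index $q\ge p$ is admissible at $u$, then $t_p(u)\le A^{d-p+1}\sigma(u)$.
\end{lemma}

\begin{proof}
For $p\le q\le d$ we have
\[
t_q(u)\le4\Gamma\rho_q(u)\le A\max\{\sigma(u),s_{q+1}(M(u))\}.
\]
Since also $t_q(u)\le1\le A$, it follows that $t_q(u)\le A\max\{\sigma(u),t_{q+1}(u)\}$, where $t_{d+1}(u)=0$. Downward induction from $q=d$ gives the claim.
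\end{proof}

The last lemma reduces quadratic convergence to a counting problem. It needs neither (A1) nor (A2).

\begin{lemma}\label{lem:tail}
If an infinite run of Algorithm~\ref{alg} contains only finitely many halving steps, then it converges Q-quadratically to a KKT point.
\end{lemma}

\begin{proof}
The indices used in Step~3 are nondecreasing and at most $d$. Hence, for large $k$, all steps are successful Gauss--Newton steps with one index $q$. For such $k$, \eqref{eq:step} gives
\[
\nr{v_{k+1}-v_k}\le72\kappa\,\rho_q(v_k)=\frac{72\kappa}{\Gamma}\,\theta_q(v_k)\,t_q(v_k).
\]
By \eqref{eq:test}, the numbers $\theta_q(v_k)$ are summable. As $t_q\le1$, the sequence converges to a point $\bar v$ with $\rho_q(\bar v)=0$, and thus $\bar v\in\K$.

The functions $t_q$ and $\rho_q$ are Lipschitz near $\bar v$, because $E$ and $M$ are of class $C^1$. Therefore $t_q(v_{k+1})/t_q(v_k)=1+O(\theta_q(v_k))$, so $t_q(v_k)$ has a positive limit. Now \eqref{eq:test} implies $\rho_q(v_{k+1})=O(\rho_q(v_k)^2)$, and we conclude that
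\[
\nr{v_{k+1}-\bar v}\le72\kappa\sum_{j>k}\rho_q(v_j)=O(\rho_q(v_k)^2)=O(\nr{v_k-\bar v}^2).\qedhere
\]
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $\nr{v_0-v^*}\le1/(8\kappa\Gamma)$. Then Algorithm~\ref{alg} is well defined, and the following statements hold for every choice of the halving steps and the approximate solutions.
\begin{description}
\item[{\rm(a)}] All iterates lie in $B(v^*,1/(2\kappa))$ and satisfy $\sigma(v_k)\le2/\Gamma$.
\item[{\rm(b)}] The run contains at most $\frac12(d+1)(d+4)\log_2A$ halving steps.
\item[{\rm(c)}] For $0<\varepsilon\le1/4$, at most $(d+1)\log_2\log_2(1/\varepsilon)$ Gauss--Newton steps are taken from iterates with $\sigma(v_k)>\varepsilon$.
\item[{\rm(d)}] The algorithm stops at a KKT point, or $\{v_k\}$ converges Q-quadratically to a KKT point.
\end{description}
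\end{theorem}

\begin{proof}
(a) Any sequence of consecutive halving steps that starts at $w$ has total length at most $6\kappa\sigma(w)$. We have $\sigma(v_0)\le2\kappa\nr{v_0-v^*}\le1/(4\Gamma)$. So the halving steps that precede the first Gauss--Newton step have total length at most $6\kappa/(4\Gamma)$.

Let $\varrho_i$ be the value of $\rho_q(v)$ for the point $v$ and the index $q$ of the $i$-th Gauss--Newton step. By admissibility, $\varrho_1\le1/(4\Gamma)$. Suppose that $v\in B(v^*,1/(2\kappa))$. By \eqref{eq:step} and Proposition~\ref{pr:key}(a), the points generated by this step and by the halving steps directly after it have residual at most $7\varrho_i$ and lie within
\[
72\kappa\varrho_i+42\kappa\varrho_i=114\kappa\varrho_i
\]
of $v$. In particular, they lie in $\Omega$.

Suppose that there is a next Gauss--Newton step, taken from $v'$ with index $q'$. We claim that $\varrho_{i+1}\le\varrho_i/2$. If $q'=q$, then the $i$-th step was successful and led to $v'$, so
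\[
\varrho_{i+1}\le\frac{\theta_q(v)^2\,t_q(v')}{\Gamma}\le2\theta_q(v)\varrho_i\le\frac{\varrho_i}{2}.
\]
If $q'>q$, then the admissibility of $q'$ gives
\[
\varrho_{i+1}\le\frac{s_{q'}(M(v'))}{4\Gamma}\le\frac{\tau_q(M(v'))}{4\Gamma}\le\frac{(1+114\kappa^2)\varrho_i}{4\Gamma}\le\frac{\varrho_i}2.
\]
By induction, every iterate has residual at most $7/(4\Gamma)$, and its distance to $v^*$ is at most
\[
\frac1{8\kappa\Gamma}+\frac{6\kappa+228\kappa}{4\Gamma}<\frac1{2\kappa}.
\]
This proves (a). Halving steps exist at all these points, so the algorithm is well defined.

(b) Consider an unsuccessful step with index $q$ that leads to $w$. By (A1), Proposition~\ref{pr:key}(b) applies to a KKT point nearest to $w$. Since $\tau_d=0$, it follows that $q<d$. Hence $p_k\le d$ for all $k$.

Now take a maximal block of consecutive halving steps, through points $w=u_0,u_1,\dots$, and let $p$ be the value of $p_k$ in the block. Either $w=v_0$ and $p=0$, or $w$ results from an unsuccessful step with index $p-1$. Different blocks have different values of $p$.

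Suppose that a halving step is taken from $u_j$, and let $\widehat v$ be a KKT point nearest to $u_j$. Then
\[
\nr{\widehat v-w}\le3\kappa\sum_{i<j}\sigma(u_i)+\kappa\sigma(u_j)\le6\kappa\sigma(w).
\]
If $p\ge1$, Proposition~\ref{pr:key}(b) gives $\sqrt d\,s_p(M(\widehat v))\ge\tau_{p-1}(M(\widehat v))\ge\sigma(w)/24$. If $p=0$, then $t_p(\widehat v)=1$. Since $\sigma(w)\le1$, in both cases
\[
t_p(\widehat v)\ge\frac{\sigma(w)}{24\sqrt d}.
\]
On the other hand, no index $q\ge p$ is admissible at $u_j$. By (A1) and Lemma~\ref{lem:chain},
\[
t_p(\widehat v)\le t_p(u_j)+\kappa^2\sigma(u_j)\le2A^{d-p+1}\,2^{-j}\sigma(w).
\]
As $\sigma(w)>0$, these two inequalities imply $2^{j+1}\le96\sqrt d\,A^{d-p+1}\le A^{d-p+2}$. The block therefore contains at most
\begin{equation}\label{eq:block}
(d-p+2)\log_2A
\end{equation}
steps. Summation over $p=0,\dots,d$ proves (b).

(c) The Gauss--Newton steps with a given index $q$ are consecutive, and all of them, except possibly a last one, are successful. Hence the $j$-th of them starts at a point with $\sigma\le\theta_q\le2^{-2^j}$. If $\sigma>\varepsilon$ at this point, then $j<\log_2\log_2(1/\varepsilon)$. There are $d+1$ possible indices, and (c) follows.

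(d) This is a consequence of (b) and Lemma~\ref{lem:tail}.
\end{proof}

The radius and the bounds in Theorem~\ref{th:main} do not involve the smallest nonzero eigenvalue of $M(v^*)$, although the asymptotic constant in (d) depends on the limit point. If the radius is allowed to depend on $v^*$, then the order $d$ can be replaced by the defect $\nu$.

\begin{corollary}\label{cor:near}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $v_0$ is sufficiently close to $v^*$. Then $\nr{v_k-v^*}\le685\kappa^2\nr{v_0-v^*}$ for all $k$, and the bounds in Theorem~\ref{th:main}{\rm(b)} and {\rm(c)} improve to
\[
\tfrac12\nu(\nu+3)\log_2A\qquad\text{and}\qquad(\nu+1)\log_2\log_2(1/\varepsilon).
\]
If $\rank M$ is constant on $\K$ near $v^*$, then no halving step is taken. This is the case when $v^*$ is an isolated KKT point and when $\nu=0$.
\end{corollary}

\begin{proof}
Since $\rho_{q^*}(v^*)=0$ and $t_{q^*}(v^*)>0$, the index $q^*$ is admissible near $v^*$. The first step, if there is one, is therefore a Gauss--Newton step with an index $q\ge q^*$, and $\varrho_1\le\rho_{q^*}(v_0)\le3\kappa\nr{v_0-v^*}$. The proof of Theorem~\ref{th:main}(a) gives $\nr{v_k-v_0}\le228\kappa\varrho_1$, which yields the first claim. Only the indices $q^*,\dots,d$ are used, and \eqref{eq:block} has to be summed only over $p=q^*+1,\dots,d$. This gives the two bounds.

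Finally, suppose that $\rank M=q^*$ on $\K$ near $v^*$. Then $\tau_q(M(\widehat v))=0$ whenever $q\ge q^*$ and $\widehat v$ is a KKT point nearest to an iterate. By Proposition~\ref{pr:key}(b), every step is successful.
\end{proof}

\section{Computation of the halving steps}\label{sec:halving}
A halving step needs the model only to a fixed relative accuracy, and the only nonlinear part of the model is $\Pi(b(\delta))$. It is therefore enough to guess $b(\delta)$ on a coarse grid.

\begin{proposition}\label{pr:halving}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Let $u\in B(v^*,1/(2\kappa))$ and $0<\sigma(u)\le2/\Gamma$. A halving step from $u$ can be computed as follows.
\begin{description}
\item[{\rm(a)}] In general, it suffices to solve $(90\kappa^2)^{d(d+1)/2}$ convex problems of the same form as $\mathrm{P}(u,q)$. For $u$ sufficiently close to $v^*$, the exponent can be replaced by $\nu(\nu+1)/2$.
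\item[{\rm(b)}] Suppose that $\rank X(x)$ is constant on $\K$ near $v^*$, as happens when all KKT points near $v^*$ have the primal part $x^*$. For $u$ sufficiently close to $v^*$, it suffices to solve $d+1$ convex problems.
\item[{\rm(c)}] Suppose that $f$ is convex, $g$ is affine, and $\langle Z,X(\cdot)\rangle$ is concave for each $Z\succeq O$. Then $\lceil22\kappa^4\rceil$ extragradient steps suffice.
\end{description}
\end{proposition}

\begin{proof}
Write $\sigma=\sigma(u)$. Let $\widehat v=u+\widehat\delta$ be a KKT point nearest to $u$, so that $\nr{\widehat\delta}\le\kappa\sigma$. Call an index $q$ \emph{usable} if it splits $M(u)$ and $\Gamma\sigma\le2t_q(u)$. The index $0$ is usable, and so is $q^*$ when $u$ is close to $v^*$. For a usable index, Lemma~\ref{lem:model} applies to all $\delta$ with $\nr{\delta}\le3\kappa\sigma$, with $\omega=10^{-5}\sigma$. Indeed, $\kappa\nr{\delta}\le t_q(u)/4$ and $\kappa^2\nr{\delta}^2/t_q(u)\le18\kappa^4\sigma/\Gamma\le\omega$. In each of the three cases we produce a list of candidates that contains a halving step, which can then be recognized by evaluating $\sigma$.

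(a) Let $q$ be the largest usable index. The map $b$ takes its values in the space $\{P_\beta YP_\beta^\top;\ Y\in\Sy^{d-q}\}$, which has dimension $D=(d-q)(d-q+1)/2$. In this space take a cubic lattice of mesh $\sigma/(20\sqrt D)$, whose covering radius is $\sigma/40$. (For $D=0$, take the single point $O$.) Keep the lattice points $W$ with $\nr{W-b(0)}\le\kappa^2\sigma+\sigma/40$. Their cells lie in a ball of radius $1.05\kappa^2\sigma$, and the unit ball has volume at most $(2\pi e/D)^{D/2}$. So there are at most $(90\kappa^2)^D$ such points. For each of them, solve
\[
\mini_{\delta\in\V}\quad\nr{(a(\delta)-\Pi(W),\ b(\delta)-W)}+\frac{\nr{\delta}}{36\kappa}.
\]
Since $\nr{b(\widehat\delta)-b(0)}\le\kappa^2\sigma$, one of the points satisfies $\nr{W-b(\widehat\delta)}\le\sigma/40$. For this $W$, \eqref{eq:m1} shows that the objective value at $\widehat\delta$ is at most $13\omega+\sigma/20+\sigma/36\le\sigma/12$. Any minimizer $\delta$ thus satisfies $\nr{\delta}\le3\kappa\sigma$ and, again by \eqref{eq:m1},
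\[
\sigma(u+\delta)\le\nr{a(\delta)-\Pi(W)}+\nr{W-b(\delta)}+13\omega\le\sigma/6+13\omega\le\sigma/2.
\]

(b) For each usable index, solve
\[
\mini_{\delta\in\V}\quad\nr{a(\delta)}+\nr{\Pi(b(\delta))}+\frac{\nr{\delta}}{36\kappa}.
\]
This problem is convex, because $\nr{\Pi(\cdot)}$ is the distance to $-\Sy^d_+$. Consider $q=q^*$. For $u$ close to $v^*$ we have $|\alpha|=\rank X(x^*)=\rank\Pi(M(\widehat v))$. Then \eqref{eq:m3} gives $\nr{\Pi(b(\widehat\delta))}\le7\omega$, and \eqref{eq:m1} gives $\nr{a(\widehat\delta)}\le20\omega$. The optimal value is therefore at most $27\omega+\sigma/36\le\sigma/12$. Any minimizer $\delta$ satisfies $\nr{\delta}\le3\kappa\sigma$ and $\sigma(u+\delta)\le\sigma/12+13\omega\le\sigma/2$.

(c) Let $\Pi_C$ be the projection onto $C=\R^n\times\R^m\times\Sy^d_+$. The map $E$ is monotone on $C$, and $F(v)=v-\Pi_C(v-E(v))$. With $h=1/(2\kappa)$, define
\[
z_0=\Pi_C(u),\qquad \bar z_j=\Pi_C(z_j-hE(z_j)),\qquad z_{j+1}=\Pi_C(z_j-hE(\bar z_j)).
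\]
We use two standard facts about this iteration \cite{Ko76,FaPa03}. First, $\nr{z_j-\bar z_j}\ge h\,\sigma(z_j)$, because $h\le1$. Second, if $\nr{E(z_j)-E(\bar z_j)}\le\kappa\nr{z_j-\bar z_j}$, then
\[
\nr{z_{j+1}-\widehat v}^2\le\nr{z_j-\widehat v}^2-(1-h^2\kappa^2)\nr{z_j-\bar z_j}^2.
\]
By induction, $\nr{z_j-\widehat v}\le\kappa\sigma$ and $\nr{\bar z_j-\widehat v}\le\frac32\kappa\sigma$, so all these points lie in $\Omega$ and the second fact applies. Consequently $\nr{z_j-u}\le2\kappa\sigma$ and $\sum_j\sigma(z_j)^2\le\frac{16}3\kappa^4\sigma^2$. Hence $\sigma(z_j)\le\sigma/2$ for some $j<\lceil22\kappa^4\rceil$.
\end{proof}

By Theorem~\ref{th:main}(a), the proposition applies whenever Algorithm~\ref{alg} asks for a halving step. Together with Theorem~\ref{th:main} and Corollary~\ref{cor:near}, it bounds the total work.

\begin{corollary}\label{cor:work}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $0<\varepsilon\le1/4$. From every $v_0$ sufficiently close to $v^*$, a point with $\sigma\le\varepsilon$ is found by solving at most
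\[
(\nu+1)\log_2\log_2(1/\varepsilon)+\tfrac12\nu(\nu+3)\,(90\kappa^2)^{\nu(\nu+1)/2}\log_2A
\]
unconstrained convex problems. In the convex case of Proposition~\ref{pr:halving}{\rm(c)}, such a point is found from every $v_0\in B(v^*,1/(8\kappa\Gamma))$ with at most $(d+1)\log_2\log_2(1/\varepsilon)$ Gauss--Newton steps and $O(\kappa^4d^2\log(2d\kappa))$ extragradient steps.
\end{corollary}

\begin{remark}\label{rem:kappa}
Suppose that (A1) and (A2) hold with an unknown $\kappa$. Run Algorithm~\ref{alg} from $v_0$ with the trial values $1,2,4,\dots$, using the search of Proposition~\ref{pr:halving}(a). Abandon a run when the search returns no halving step, or when the number of halving steps exceeds the bound of Theorem~\ref{th:main}(b) for the trial value. By Lemma~\ref{lem:tail}, a run that is never abandoned stops at a KKT point or converges to one Q-quadratically. Assumptions (A1) and (A2) remain true when $\kappa$ is increased. Hence, for $v_0$ close to $v^*$, at most $\lceil\log_2\kappa\rceil$ runs are abandoned.
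\end{remark}

We finally show that the search cannot be replaced by a polynomial-time procedure in general. The construction hides a combinatorial problem in a family of KKT points that shrinks like $\eta^2$, as in Example~\ref{ex:tangent}.

\begin{theorem}\label{th:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. The input consists of an instance of \eqref{NSDP} with rational polynomial data of degree at most two, an integer $\kappa$ written in unary, and a rational point $u$ with $\nr{u}\le1/(8\kappa\Gamma)$. It is promised that $v^*=0$ is a KKT point satisfying {\rm(A1)} and {\rm(A2)}. The task is to return a halving step from $u$.
\end{theorem}

\begin{proof}
Let $C\in\{0,1\}^{r\times\ell}$ have three ones in each row, and let $\one$ denote a vector of ones. Call $\chi\in\{-1,1\}^\ell$ a \emph{solution} if $C\chi=-\one$. Deciding whether a solution exists is the positive one-in-three satisfiability problem, which is NP-complete \cite{Sc78}.

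\emph{Construction.} For $(z,\xi)\in\R^\ell\times\R$, put $c(z,\xi)=(z-\xi\one,\,-z-\xi\one)\in\R^{2\ell}$ and
\[
\psi_0(z,\xi)=\ell\xi^2-\tfrac12\nr{z}^2+\nr{Cz+2\xi\one}^2,\qquad \psi=\psi_0+\nr{c^+}^2.
\]
The function $\psi$ is positively homogeneous of degree two and has a Lipschitz gradient. For $\xi\ge0$, it is the sum of $\nr{Cz+2\xi\one}^2$ and one term for each $i$. This term equals $\frac12(|z_i|-2\xi)^2$ if $|z_i|\ge\xi$, and $\xi^2-\frac12z_i^2$ otherwise. Hence
\begin{equation}\label{eq:psi}
\psi(z,\xi)\ge\tfrac18\sum_i(|z_i|-2\xi)^2+\nr{Cz+2\xi\one}^2\qquad(\xi\ge0).
\end{equation}
Moreover, $\nabla\psi(2\xi\chi,\xi)=0$ for every solution $\chi$ and every $\xi\ge0$.

Let $d=2\ell+1$. The variables are $z$, $\xi$, $\eta\in\R$, $w\in\R^{2\ell}$, and the entries $Y_{ij}$ $(i<j)$ of a matrix $Y\in\Sy^d$ with zero diagonal. There are no equality constraints, and
\[
f=-\psi_0(z,\xi)+\nr{w}^2-2\langle w,c(z,\xi)\rangle+\sum_{i<j}Y_{ij}^2,\qquad X=\diag[w,\ \xi-\eta^2]+Y.
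\]
For every solution $\chi$, the points with
\begin{equation}\label{eq:family}
\xi\ge\eta^2,\quad z=2\xi\chi,\quad w=c^+,\quad Y=O,\quad Z=\diag[2(-c)^+,\ 0]
\end{equation}
are KKT points, as direct substitution shows.

\emph{Error bound.} Assume that a solution exists. In this paragraph and the next two, the constants hidden in $O(\cdot)$ are bounded by a fixed polynomial in $r+\ell$. We show that every $v$ lies within $O(\sigma)$ of a point of the form \eqref{eq:family}, where $\sigma=\sigma(v)$. The derivative of $L$ with respect to $Y_{ij}$ is $2M(v)_{ij}$. Thus $M(v)$, and with it $\Pi(M(v))$, is diagonal up to $O(\sigma)$. The last component of $F$ then shows that $Y$, the off-diagonal part of $Z$, and all numbers $\min\{X_{ii},Z_{ii}\}$ are $O(\sigma)$. The derivative with respect to $w_i$ gives $Z_{ii}=2(w_i-c_i)+O(\sigma)$ for $i\le2\ell$. Since $|w_i-c_i^+|\le|\min\{w_i,2(w_i-c_i)\}|$, we obtain
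\[
w=c^++O(\sigma),\qquad Z_{ii}=2(-c_i)^++O(\sigma)\quad(i\le2\ell).
\]
After changing $\xi$ and $Z_{dd}$ by $O(\sigma)$, we may assume that $\xi\ge\eta^2$ and $Z_{dd}\ge0$. The derivative with respect to $(z,\xi)$ gives
\begin{equation}\label{eq:grad}
\nabla\psi(z,\xi)=-(0,Z_{dd})+O(\sigma).
\end{equation}
By Euler's identity, $2\psi(z,\xi)\le O(\sigma)\nr{(z,\xi)}$.

Suppose first that $\psi(z,\xi)\ge\xi^2/25$. Then \eqref{eq:psi} yields $\nr{(z,\xi)}^2=O(\psi(z,\xi))$, so $(z,\xi)=O(\sigma)$. In particular, $z-2\xi\chi=O(\sigma)$ for any solution $\chi$. Suppose next that $\psi(z,\xi)<\xi^2/25$. By \eqref{eq:psi}, each $|z_i|$ differs from $2\xi$ by less than $0.6\xi$, and each entry of $Cz+2\xi\one$ has absolute value less than $0.2\xi$. For $\chi=\operatorname{sign}z$, each entry of $2\xi(C\chi+\one)$ therefore has absolute value less than $2\xi$. By integrality, $\chi$ is a solution. Moreover, $\nabla_z\psi(z,\xi)=(I+2C^\top C)(z-2\xi\chi)$, so \eqref{eq:grad} again gives $z-2\xi\chi=O(\sigma)$.

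In both cases $\nabla\psi(z,\xi)=O(\sigma)$, and hence $Z_{dd}=O(\sigma)$ by \eqref{eq:grad}. This proves the claimed estimate. Taking $\sigma=0$ shows that \eqref{eq:family} describes all KKT points. The coefficients of $f$ and $X$ are polynomially bounded, so (A1) and (A2) hold at $v^*=0$ with $\kappa$ equal to a fixed polynomial in $r+\ell$.

\emph{Reduction.} Let $\eta_0=1/(16\kappa\Gamma)$. Start from the point with $\eta=\eta_0$ and all other components zero. Its residual is $\eta_0^2$. As long as the residual exceeds $\eta_0^2/(100\kappa)$, call the supposed algorithm and round its output to a fixed rational grid with error at most $\eta_0^2/(2000\kappa^2)$. The rounding keeps the bit lengths polynomial. Each round moves the point by at most $4\kappa\sigma$ and multiplies $\sigma$ by at most $0.6$. The total movement is therefore at most $10\kappa\eta_0^2\le\eta_0/10$, and all calls satisfy the promise.

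After $O(\log(2\kappa))$ rounds, the point lies within $\eta_0^2/100$ of a KKT point. That KKT point has $\eta\ge\eta_0/2$, so $z=2\xi\chi$ with $\xi\ge\eta_0^2/4$ and a solution $\chi$. Hence the signs of the computed $z$ form a solution. For an arbitrary $C$, we run this procedure with a polynomial time limit and check the resulting signs. This decides the NP-complete problem in polynomial time.
\end{proof}

\section{Concluding remarks}\label{sec:end}
For NSDP problems with locally Lipschitz second derivatives, the local error bound is enough for quadratic convergence with convex subproblems. The gain over \cite{Ya22} is that the SRCQ and the SOSC are replaced by one of their consequences, which allows nonisolated primal and dual solutions without strict complementarity. The price is a different subproblem and a bounded number of halving steps. By Theorem~\ref{th:hard}, these steps are hard to compute in general. The proofs of Section~\ref{sec:conv} and of Proposition~\ref{pr:halving} do not change if $X$ and $Z$ are restricted to a block diagonal pattern, so they also cover several matrix constraints and NLP problems.

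We have not optimized the numerical constants, which are too conservative for direct use, and we have not tested the method numerically. Problems for which the error bound fails, or which have no Lagrange multipliers, are not covered. It also remains open whether the factor $d+1$ in Theorem~\ref{th:main}(c) can be removed while keeping the bound independent of the eigenvalue gaps.

\end{document}
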